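# SPLINE REGRESSION WITH CATEGORICAL PREDICTORS: A SHORT PROOF AND A CORRECTED UNIFORM RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Racine & Yang (2012) state an almost sure uniform rate and a pointwise central limit theorem for regression splines weighted by categorical kernels. We give a short proof built on three elementary lemmas, each proved in full. The central limit theorem is obtained under exactly the original assumptions. The uniform rate is false under those assumptions alone, and we prove it with one extra term whose order cannot be reduced. The rate originally claimed holds for all errors with bounded conditional moments of order $2+\delta$ if and only if the spline dimension is $O(n^{\delta/(2+\delta)}\log n)$. This restriction is unnecessary for errors with a bounded conditional exponential moment.

*Key words and phrases.* B-spline, categorical kernel, heavy tails, uniform convergence.

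## 1. BACKGROUND

Ma, Racine & Yang (2012), henceforth MRY, estimate a regression function by fitting a tensor-product spline in the continuous predictors while a kernel shares observations across categories. Their Theorem 1 asserts an almost sure uniform rate, and their Theorem 2 asserts asymptotic normality. The proof passes through ten lemmas. It also imports a stability theorem for B-splines, a spline approximation theorem, Bernstein's inequality, and Demko's (1986) bound for inverses of sparse matrices. All our references are to the working paper; we have not compared it with the journal version.

The closest related results concern series regression without categorical weights. Huang (2003) proves pointwise normality for splines and controls the bias through the sup-norm stability of least squares projections. Belloni, Chernozhukov, Chetverikov & Kato (2015) and Chen & Christensen (2015) obtain uniform rates in probability. For splines, both combine Huang's stability theorem with a random matrix inequality and a maximal inequality or covering argument. See Cattaneo, Farrell & Feng (2020) for general partitioning bases, and Peng (2026) for a local perturbation approach that also covers nonlinear estimators.

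The proof given here uses none of these results. Beyond linear algebra and the basic properties of B-splines, it needs Taylor's theorem, Markov's inequality, the Borel–Cantelli lemma and Lyapunov's central limit theorem. Like MRY, we write the error as an inverse Gram matrix times a vector of local averages. The savings come from four places.

1. One exponential moment calculation handles the Gram matrix, the variance matrix, the bias and the noise. The errors are not split into pieces or recentered.
2. The empirical Gram matrix is inverted directly by a geometric series. No sup-norm bound has to be transferred from its population counterpart.
3. The spline bias and the kernel bias form a single bounded residual, so the kernel is never expanded.
4. One inequality on a single cell gives both the stability of the basis and its approximation order.

The underlying devices are classical. The exponential calculation is a version of that of Fuk & Nagaev (1971). Approximating the inverse of a band matrix by polynomials is the idea of Demko, Moss & Smith (1984). The approximating spline is a quasi-interpolant in the manner of de Boor & Fix (1973). Conditioning on the design to prove normality follows Huang (2003) and MRY, and our lower bound uses the reflection argument behind Lévy's inequality.

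Theorem 1 of MRY cannot be proved as printed, because its assumptions allow the uniform error to diverge. That heavy tails call for more smoothing is familiar from the sufficient conditions of Einmahl & Mason (2005) for kernels and Chen & Christensen (2015) for series. We identify the exact condition for the present estimator.

Section 2 sets out the model and states the two limit theorems. Section 3 shows that the correction is necessary, and Section 4 concludes. The appendix contains all proofs.

## 2. METHODS AND MAIN RESULTS

Let $(Y_i,\mathbf X_i,\mathbf Z_i)$, $i\ge1$, be independent observations from

$$
Y=g(\mathbf X,\mathbf Z)+\sigma(\mathbf X,\mathbf Z)\varepsilon, \tag{1}
$$

where $\mathbf X\in[0,1]^q$ and $\mathbf Z$ lies in a finite set $\mathcal D=D_1\times\dots\times D_r$.

In coordinate $l$, take the B-splines of fixed order $m_l$ with $N_l$ equally spaced interior knots and $m_l$-fold knots at $0$ and $1$. The knot spacing is $h_l=1/(N_l+1)$. Let $\mathcal B(\mathbf x)=\{\mathcal B_j(\mathbf x)\}$, $j=(j_1,\dots,j_q)$, be the vector of their $K=\prod_l(N_l+m_l)$ tensor products. For $\lambda\in[0,1]^r$ put $L(\mathbf Z,\mathbf z,\lambda)=\prod_s\lambda_s^{1(Z_s\ne z_s)}$, with $0^0=1$. The MRY estimator is $\hat g(\mathbf x,\mathbf z)=\mathcal B(\mathbf x)^\top\hat\beta(\mathbf z)$, where

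$$
\hat\beta(\mathbf z)\in\arg\min_{\beta\in\mathbb R^K}\sum_{i=1}^n\{Y_i-\mathcal B(\mathbf X_i)^\top\beta\}^2L(\mathbf Z_i,\mathbf z,\lambda). \tag{2}
$$

The $N_l$ and $\lambda_s$ are nonrandom and depend on $n$. The following are the assumptions of MRY.

- **(A1)** For an integer $1\le p\le\min_l m_l$, the partial derivatives of order $p-1$ of each $g(\cdot,\mathbf z)$ are Lipschitz on $[0,1]^q$.
- **(A2)** $\mathbf X$ has a continuous density bounded away from zero and infinity, and $P(\mathbf Z=\mathbf z\mid\mathbf X)\ge c_P>0$ for each $\mathbf z\in\mathcal D$.
- **(A3)** Given $(\mathbf X,\mathbf Z)$, the error has mean zero and variance one, and $E(|\varepsilon|^{2+\delta}\mid\mathbf X,\mathbf Z)\le M_\delta<\infty$ for some $\delta>0$. Each $\sigma(\cdot,\mathbf z)$ is continuous and bounded away from zero and infinity.
- **(A4)** $\max_lN_l^{-1}=o(n^{-1/(2p+q)})$, $\prod_lN_l=o(n/\log n)$, and $\sum_s\lambda_s=o\{(n^{-1}\prod_lN_l)^{1/2}\}$.

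Write $\|\hat g-g\|_\infty$ for the supremum of $|\hat g-g|$ over $[0,1]^q\times\mathcal D$, and set

$$
H=\prod_lh_l,\qquad k=nH,\qquad \rho_n=\Big(\frac{\log n}{k}\Big)^{1/2},\qquad b_n=\sum_lh_l^p+\sum_s\lambda_s,\qquad \nu=2+\delta .
$$

Thus $k$ is the order of the number of observations in one cell of the knot grid. Since $H\prod_lN_l\to1$ and $k\max_lh_l^{2p}\le n\max_lh_l^{2p+q}\to0$, Assumption (A4) gives

$$
\rho_n\to0,\qquad b_n=o(k^{-1/2}),\qquad H=o(n^{-2\gamma}),\quad\text{where }\gamma=\frac{q}{4p+2q}. \tag{3}
$$

**THEOREM 1.** *If (A1)–(A4) hold, then*

$$
\|\hat g-g\|_\infty=O_{a.s.}\big(b_n+\rho_n+n^{1/\nu}/k\big). \tag{4}
$$

*Suppose in addition that either*

$$
\prod_lN_l=O\big(n^{\delta/(2+\delta)}\log n\big), \tag{5}
$$

*or $E(e^{a|\varepsilon|}\mid\mathbf X,\mathbf Z)$ is bounded for some $a>0$. Then*

$$
\|\hat g-g\|_\infty=O_{a.s.}(b_n+\rho_n)=O_{a.s.}(\rho_n). \tag{6}
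$$

For a given $\mathbf z$, define

$$
\begin{aligned}
\mathbf V&=H^{-1}E\{\mathcal B(\mathbf X)\mathcal B(\mathbf X)^\top L(\mathbf Z,\mathbf z,\lambda)\},\\
\Sigma&=H^{-1}E\{\mathcal B(\mathbf X)\mathcal B(\mathbf X)^\top L^2(\mathbf Z,\mathbf z,\lambda)\sigma^2(\mathbf X,\mathbf Z)\},\\
\hat\sigma_n^2(\mathbf x,\mathbf z)&=k^{-1}\mathcal B(\mathbf x)^\top\mathbf V^{-1}\Sigma\mathbf V^{-1}\mathcal B(\mathbf x).
\end{aligned}
$$

The factors of $H$ cancel, so $\hat\sigma_n^2$ is the nonrandom variance in equation (6) of MRY.

**THEOREM 2.** *If (A1)–(A4) hold, there are constants $0<c<C<\infty$ such that, for each $(\mathbf x,\mathbf z)\in[0,1]^q\times\mathcal D$,*

$$
\frac ck\le\hat\sigma_n^2(\mathbf x,\mathbf z)\le\frac Ck
\qquad\text{and}\qquad
\frac{\hat g(\mathbf x,\mathbf z)-g(\mathbf x,\mathbf z)}{\hat\sigma_n(\mathbf x,\mathbf z)}\xrightarrow{d}N(0,1).
$$

*Comments.* Theorem 2 is Theorem 2 of MRY without change. Their Theorem 1 asserts (6) under (A1)–(A4) alone. Condition (5) is equivalent to $n^{1/\nu}/k=O(\rho_n)$, and the next section shows that it cannot be weakened under (A3).

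For comparison, Lemma 2.3 of Chen & Christensen (2015), applied to splines, bounds the noise term in probability when $K=O\{(n/\log n)^{\delta/(2+\delta)}\}$. Condition (5) allows more knots and the conclusion is almost sure. On the other hand, their moment of order $2+\delta$ is unconditional, and they also treat dependent data.

## 3. ADMISSIBLE CHOICES OF N

The last term of (4) is the effect of a single observation. The largest error can be nearly of order $n^{1/\nu}$, and it enters its own fitted value with a weight of order $1/k$.

**THEOREM 3.** *Fix $\delta>0$. Let $g$, $\sigma$, the law of $(\mathbf X,\mathbf Z)$, the knots and the bandwidths be as in (A1)–(A4).*

*(i) There is $c_0>0$ such that, if $\varepsilon$ is symmetric and independent of $(\mathbf X,\mathbf Z)$, then for all large $n$ and all $y>0$,*

$$
P\big(\|\hat g-g\|_\infty\ge c_0y/k\big)\ge\tfrac13P\Big(\max_{i\le n}|\varepsilon_i|\ge y\Big). \tag{7}
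$$

*(ii) If $\tau_n>0$ and $n^{1/\nu}/(k\tau_n)$ is unbounded, there is an error distribution satisfying (A3) with this $\delta$ for which $\|\hat g-g\|_\infty$ is not $O_p(\tau_n)$.*

Taking $\tau_n=\rho_n$ and using Theorem 1, we see that (6) holds for every error distribution allowed by (A3) with a given $\delta$ if and only if (5) holds.

For an explicit counterexample to the printed theorem, take $q=1$, $N_1=\lfloor n^{3/4}\rfloor$ and $\lambda=0$. Let $\sqrt3\,\varepsilon$ be Student's $t$ with three degrees of freedom, independent of the predictors. Then (A4) holds, and the moment conditions of (A3) hold with $\delta=1/2$. By (7) with $y=n^{1/3}$, the uniform error exceeds a multiple of $n^{1/12}$ with probability bounded away from zero.

The gap in MRY is in their Lemma A.7, where Bernstein's inequality is applied to errors truncated at $n^\vartheta$ with $\vartheta>1/\nu$. That step needs $n^\vartheta\rho_n=O(1)$, which (A4) does not provide.

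If $\delta\ge q/p$, the choice $N_l=\lceil(n\log n)^{1/(2p+q)}\rceil$ meets both (5) and the knot conditions of (A4). If $\delta<q/p$, no choice meets both.

## 4. CONCLUDING REMARKS

Three short lemmas suffice for the limit theory of the MRY estimator. Pointwise normality holds under the original assumptions. For the uniform rate to hold over the whole moment class in (A3), it must either include the extra term in (4) or be restricted to knot sequences satisfying (5). As in MRY, the results concern nonrandom smoothing parameters and do not cover their selection by cross-validation.

## REFERENCES

Belloni, A., Chernozhukov, V., Chetverikov, D. & Kato, K. (2015), 'Some new asymptotic theory for least squares series: pointwise and uniform results', *Journal of Econometrics* **186**, 345–366.

Cattaneo, M. D., Farrell, M. H. & Feng, Y. (2020), 'Large sample properties of partitioning-based series estimators', *Annals of Statistics* **48**, 1718–1741.

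Chen, X. & Christensen, T. M. (2015), 'Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions', *Journal of Econometrics* **188**, 447–465. Numbering as in arXiv:1412.6020.

de Boor, C. (2001), *A Practical Guide to Splines*, Springer.

de Boor, C. & Fix, G. J. (1973), 'Spline approximation by quasiinterpolants', *Journal of Approximation Theory* **8**, 19–45.

Demko, S. (1986), 'Spectral bounds for $\|A^{-1}\|_\infty$', *Journal of Approximation Theory* **48**, 207–212.

Demko, S., Moss, W. F. & Smith, P. W. (1984), 'Decay rates for inverses of band matrices', *Mathematics of Computation* **43**, 491–499.

Einmahl, U. & Mason, D. M. (2005), 'Uniform in bandwidth consistency of kernel-type function estimators', *Annals of Statistics* **33**, 1380–1403.

Fuk, D. Kh. & Nagaev, S. V. (1971), 'Probability inequalities for sums of independent random variables', *Theory of Probability and Its Applications* **16**, 643–660.

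Huang, J. Z. (2003), 'Local asymptotics for polynomial spline regression', *Annals of Statistics* **31**, 1600–1635.

Ma, S., Racine, J. S. & Yang, L. (2012), 'Spline regression in the presence of categorical predictors', Working Paper 2012-06, Department of Economics, McMaster University. Journal version (2015): *Journal of Applied Econometrics* **30**, 705–717.

Peng, J. (2026), 'Sup-norm convergence rates of nonparametric least squares estimators via local perturbations', arXiv:2612.09358.

## APPENDIX A.

The letters $c,C$ denote positive nonrandom constants that do not depend on $n$ and may change from line to line. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Let $m=\max_lm_l$.

The knots partition $[0,1]^q$ into cells of volume $H$. Write $j\sim Q$ if $\mathcal B_j$ is not identically zero on the cell $Q$. We use the following basic properties of B-splines (de Boor 2001, Chapter IX), which pass directly to tensor products.

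- **(B1)** $\mathcal B_j\ge0$ and $\sum_j\mathcal B_j=1$.
- **(B2)** $\mathcal B_j$ is supported on a box of cells with sides at most $m_lh_l$. For each cell $Q$, the indices $j\sim Q$ form an $m_1\times\dots\times m_q$ block of consecutive indices.
- **(B3)** The span of the $\mathcal B_j$ contains every polynomial of degree less than $m_l$ in each $x_l$. A univariate B-spline is determined by its knots, and translating or dilating the knots translates or dilates the function.

By (B1), (B2) and (A2),

$$
m^{-q}\le\|\mathcal B(\mathbf x)\|_2^2\le1,\qquad P\{\mathcal B_j(\mathbf X)\ne0\}\le CH,\qquad \mathcal B_j\mathcal B_{j'}\equiv0\ \text{ if }\|j-j'\|_\infty\ge m. \tag{A.1}
$$

Since $\mathcal D$ is finite, we may fix $\mathbf z$. Put $L_i=L(\mathbf Z_i,\mathbf z,\lambda)$, $\sigma_i=\sigma(\mathbf X_i,\mathbf Z_i)$, and

$$
\hat{\mathbf V}=\frac1k\sum_{i=1}^n\mathcal B(\mathbf X_i)\mathcal B(\mathbf X_i)^\top L_i,\qquad
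\hat\Sigma=\frac1k\sum_{i=1}^n\mathcal B(\mathbf X_i)\mathcal B(\mathbf X_i)^\top L_i^2\sigma_i^2 .
$$

These matrices have means $\mathbf V$ and $\Sigma$.

**LEMMA A.1.** *For every cell $Q$ and every $\beta\in\mathbb R^K$,*

$$
\sum_{j\sim Q}\beta_j^2\le\frac CH\int_Q\{\mathcal B(\mathbf x)^\top\beta\}^2\,d\mathbf x. \tag{A.2}
$$

*Under (A1), there is $\beta^*\in\mathbb R^K$ with $\sup_{\mathbf x}|\mathcal B(\mathbf x)^\top\beta^*-g(\mathbf x,\mathbf z)|\le C\sum_lh_l^p$.*

*Proof.* On $Q$, the $\prod_lm_l$ functions with $j\sim Q$ span a polynomial space of that same dimension, so they are linearly independent. When $Q$ is rescaled to the unit cube, their knots become integers in $[-m,m]$. Hence only finitely many Gram matrices arise as $n$ and $Q$ vary. Each is positive definite, which gives (A.2).

Let $P_{\mathbf y}=\mathcal B^\top\beta^{\mathbf y}$ be the Taylor polynomial of $g(\cdot,\mathbf z)$ of total degree $p-1$ at $\mathbf y$. Pick $\mathbf y_j$ in the support of $\mathcal B_j$ and set $\beta_j^*=\beta_j^{\mathbf y_j}$. If $\mathbf x\in Q$ and $j\sim Q$, then by (A1) both $P_{\mathbf x}$ and $P_{\mathbf y_j}$ are within $C\sum_lh_l^p$ of $g(\cdot,\mathbf z)$ on $Q$. Applying (A.2) to their difference gives $|\beta_j^*-\beta_j^{\mathbf x}|\le C\sum_lh_l^p$. Since $g(\mathbf x,\mathbf z)=\mathcal B(\mathbf x)^\top\beta^{\mathbf x}$, the claim follows from (B1). $\square$

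**LEMMA A.2.** *Assume (A4). Let $(\mathbf X_i,\mathbf Z_i,\eta_i)$ be independent copies of $(\mathbf X,\mathbf Z,\eta)$, where $E(|\eta|^\nu\mid\mathbf X,\mathbf Z)\le C$. Let $\Phi_n$ be a set of $O(n^2)$ nonrandom functions with $|\phi|\le C$ and $P\{\phi(\mathbf X,\mathbf Z)\ne0\}\le CH$. Then*

$$
\max_{\phi\in\Phi_n}\frac1k\Big|\sum_{i=1}^n\big[\phi(\mathbf X_i,\mathbf Z_i)\eta_i-E\{\phi(\mathbf X,\mathbf Z)\eta\}\big]\Big|=O_{a.s.}(\rho_n+n^{1/\nu}/k). \tag{A.3}
$$

*If $E(e^{a|\eta|}\mid\mathbf X,\mathbf Z)\le C$ for some $a>0$, and in particular if $\eta\equiv1$, the left side is $O_{a.s.}(\rho_n)$.*

*Proof.* We may assume that $|\phi|\le1$ and $\Phi_n=-\Phi_n$. For $t>0$ and $T\in(0,\infty]$, both to be chosen depending on $n$, put $\xi=t\phi(\mathbf X,\mathbf Z)\eta$ and

$$
\Lambda=n\max_{\phi\in\Phi_n}E\big\{\xi^2+e^\xi1(\xi>1,\,|\eta|\le T)\big\}.
$$

The quadratic $1+u+u^2$ is positive everywhere and is at least $e^u$ for $u\le1$. Therefore

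$$
E\{e^\xi1(|\eta|\le T)\}\le1+E\xi+\Lambda/n\le\exp(E\xi+\Lambda/n).
$$

By independence and Markov's inequality,

$$
P\Big\{\sum_{i=1}^n(\xi_i-E\xi)>\Lambda+4\log n,\ \max_{i\le n}|\eta_i|\le T\Big\}\le n^{-4}.
$$

This is summable over $\phi\in\Phi_n$ and $n$. By Borel–Cantelli, the left side of (A.3) is $O_{a.s.}\{\log n/(kt)\}$, provided that $\Lambda=O(\log n)$ and that, almost surely, $\max_{i\le n}|\eta_i|\le T$ for all large $n$.

With an exponential moment, take $T=\infty$ and $t=\rho_n$. Once $t\le a/2$, we have $\Lambda\le2n\max_\phi E(\xi^2e^{|\xi|})\le Ckt^2=C\log n$. Also $\log n/(kt)=\rho_n$.

In general, take $T=n^{1/\nu}$ and $t=\min(\rho_n,\gamma T^{-1}\log n)$, so that $\log n/(kt)=\max\{\rho_n,T/(\gamma k)\}$. Then $e^\xi1(\xi>1,|\eta|\le T)\le n^\gamma|\xi|^\nu$. Using $n=T^\nu$ and (3),

$$
\Lambda\le Ckt^2+Cn^\gamma H(tT)^\nu\le C\log n+Cn^{-\gamma}(\log n)^\nu=O(\log n).
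$$

Finally, $\sum_iP(|\eta_i|^\nu>i)\le E|\eta|^\nu<\infty$. So, almost surely, $|\eta_i|\le i^{1/\nu}$ for all but finitely many $i$, and hence $\max_{i\le n}|\eta_i|\le T$ for all large $n$. $\square$

**LEMMA A.3.** *Under (A2)–(A4), the eigenvalues of $\mathbf V$ and $\Sigma$ lie in an interval $[c,C]$, and $\|\hat{\mathbf V}-\mathbf V\|_2+\|\hat\Sigma-\Sigma\|_2\to0$ almost surely. Moreover, almost surely for all large $n$, the eigenvalues of $\hat{\mathbf V}$ lie in $[c/2,2C]$, and $\|\hat{\mathbf V}^{-1}\|_\infty$ is bounded by a constant.*

*Proof.* The weights $L$ and $L^2\sigma^2$ lie between $c\,1(\mathbf Z=\mathbf z)$ and $C$. By (A2), both $\beta^\top\mathbf V\beta$ and $\beta^\top\Sigma\beta$ are at least $cH^{-1}\int(\mathcal B^\top\beta)^2$. Summing (A.2) over the cells shows that this is at least $c\|\beta\|_2^2$.

By (A.1), the symmetric matrices $\mathbf V$, $\Sigma$, $\hat{\mathbf V}-\mathbf V$ and $\hat\Sigma-\Sigma$ have at most $(2m)^q$ nonzero entries per row. The spectral norm of each is thus at most $(2m)^q$ times its largest absolute entry. For the first two, that entry is bounded, by (A.1). For the last two it is $O_{a.s.}(\rho_n)$, by Lemma A.2 with $\eta\equiv1$, since $K^2=o(n^2)$. This proves everything except the bound on the inverse.

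When the eigenvalues of $\hat{\mathbf V}$ lie in $[c/2,2C]$, the matrix $\mathbf A=\mathbf I-\hat{\mathbf V}/(2C)$ satisfies $\|\mathbf A\|_2\le\theta:=1-c/(4C)<1$. The $(j,j')$ entry of $\mathbf A^d$ vanishes if $\|j-j'\|_\infty>md$. Each row of $\mathbf A^d$ therefore has at most $(2md+1)^q$ nonzero entries, and its Euclidean norm is at most $\theta^d$. By Cauchy–Schwarz,

$$
\|\hat{\mathbf V}^{-1}\|_\infty=\frac1{2C}\Big\|\sum_{d\ge0}\mathbf A^d\Big\|_\infty\le\frac1{2C}\sum_{d\ge0}(2md+1)^{q/2}\theta^d<\infty.\qquad\square
$$

*Proof of Theorem 1.* Take $\beta^*$ from Lemma A.1 and put

$$
R_i=L_i\{g(\mathbf X_i,\mathbf Z_i)-\mathcal B(\mathbf X_i)^\top\beta^*\}.
$$

If $\mathbf Z_i=\mathbf z$, then $|R_i|\le C\sum_lh_l^p$. Otherwise $L_i\le\sum_s\lambda_s$ and the factor in braces is bounded. In both cases $|R_i|\le Cb_n$. The normal equations for (2) are

$$
\hat{\mathbf V}\{\hat\beta(\mathbf z)-\beta^*\}=\mathbf S+\mathbf U,\qquad
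\mathbf S=\frac1k\sum_{i=1}^n\mathcal B(\mathbf X_i)L_i\sigma_i\varepsilon_i,\qquad
\mathbf U=\frac1k\sum_{i=1}^n\mathcal B(\mathbf X_i)R_i .
$$

By (A.1) and Lemma A.2 with $\eta\equiv1$,

$$
\|\mathbf U\|_\infty\le Cb_n\max_j\frac1k\sum_{i=1}^n\mathcal B_j(\mathbf X_i)=O_{a.s.}(b_n).
$$

Property (B1) gives $|\mathcal B(\mathbf x)^\top\beta|\le\|\beta\|_\infty$ for every $\beta$, so Lemmas A.1 and A.3 yield

$$
\sup_{\mathbf x}\big|\hat g(\mathbf x,\mathbf z)-g(\mathbf x,\mathbf z)-\mathcal B(\mathbf x)^\top\hat{\mathbf V}^{-1}\mathbf S\big|=O_{a.s.}(b_n). \tag{A.4}
$$

Likewise $\sup_{\mathbf x}|\mathcal B(\mathbf x)^\top\hat{\mathbf V}^{-1}\mathbf S|\le C\|\mathbf S\|_\infty$ for all large $n$, almost surely. Since $E\mathbf S=0$, Lemma A.2 with $\eta=\varepsilon$ and $\phi=\mathcal B_jL\sigma$ gives (4). The last term of (4) is absent under an exponential moment, and it is $O(\rho_n)$ under (5). As $b_n=o(\rho_n)$ by (3), this proves (6). $\square$

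*Proof of Theorem 2.* The bounds on $\hat\sigma_n^2$ follow from Lemma A.3 and the first part of (A.1). By (3), the remainder in (A.4) is then $o_{a.s.}(\hat\sigma_n)$. The leading term is $\sum_iw_i\varepsilon_i$, where

$$
w_i=k^{-1}\mathcal B(\mathbf x)^\top\hat{\mathbf V}^{-1}\mathcal B(\mathbf X_i)L_i\sigma_i
$$

depends only on the predictors. Apply Lemma A.3 and the identity $\hat{\mathbf V}^{-1}-\mathbf V^{-1}=\hat{\mathbf V}^{-1}(\mathbf V-\hat{\mathbf V})\mathbf V^{-1}$. Almost surely, $\max_i|w_i|=O(1/k)$ and

$$
k\sum_iw_i^2=\mathcal B(\mathbf x)^\top\hat{\mathbf V}^{-1}\hat\Sigma\hat{\mathbf V}^{-1}\mathcal B(\mathbf x)=k\hat\sigma_n^2+o(1).
$$

In particular, $\sum_iw_i^2/\hat\sigma_n^2\to1$.

Given the whole sequence of predictors, the $\varepsilon_i$ are independent with mean zero and variance one. The Lyapunov ratio is at most

$$
\frac{M_\delta\sum_i|w_i|^{2+\delta}}{(\sum_iw_i^2)^{1+\delta/2}}\le M_\delta\Big(\frac{\max_iw_i^2}{\sum_iw_i^2}\Big)^{\delta/2}=O(k^{-\delta/2})\to0 .
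$$

Thus the conditional distribution function of $\sum_iw_i\varepsilon_i/\hat\sigma_n$ converges almost surely to that of $N(0,1)$. Dominated convergence removes the conditioning. $\square$

*Proof of Theorem 3.* (i) Let $\Omega_n$ be the event that the eigenvalue bounds for $\hat{\mathbf V}$ in Lemma A.3 hold for every $\mathbf z$. It depends only on the predictors, and $P(\Omega_n)\to1$. On $\Omega_n$, the coefficient of $\varepsilon_i$ in $\hat g(\mathbf X_i,\mathbf Z_i)$ is

$$
k^{-1}\sigma_i\,\mathcal B(\mathbf X_i)^\top\hat{\mathbf V}^{-1}\mathcal B(\mathbf X_i)\ge c_0/k
$$

for a constant $c_0>0$, by (A.1). Here $\hat{\mathbf V}$ is taken at $\mathbf z=\mathbf Z_i$.

Let $I$ be the first index $i\le n$ at which $|\varepsilon_i|$ is largest. Reversing the sign of $\varepsilon_I$ preserves the law of the sample, the event $\Omega_n$, and all the $|\varepsilon_i|$. On $\Omega_n$ it moves $\hat g(\mathbf X_I,\mathbf Z_I)$ by at least $2c_0|\varepsilon_I|/k$. At least one of the two samples therefore has uniform error at least $c_0|\varepsilon_I|/k$. Hence

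$$
2P\big(\|\hat g-g\|_\infty\ge c_0y/k\big)\ge P(\Omega_n)\,P\Big(\max_{i\le n}|\varepsilon_i|\ge y\Big),
$$

which gives (7) once $P(\Omega_n)\ge2/3$.

(ii) Choose increasing integers $n_d\ge2^d$, $d\ge1$, such that $y_d:=n_d^{1/\nu}/d\ge d\,k\tau_n$ at $n=n_d$. Let $\eta$ put mass $1/(2n_d)$ at each of $\pm y_d$ and the remaining mass at zero. Then $E|\eta|^\nu=\sum_dd^{-\nu}<\infty$. With $v=(E\eta^2)^{1/2}$, the error $\varepsilon=\eta/v$, taken independent of the predictors, satisfies (A3). At $n=n_d$,

$$
P\Big(\max_{i\le n}|\varepsilon_i|\ge y_d/v\Big)\ge1-(1-1/n)^n\ge1-e^{-1}.
$$

By (7), $P(\|\hat g-g\|_\infty\ge c_0d\,\tau_n/v)\ge1/5$ at $n=n_d$ for all large $d$. So $\|\hat g-g\|_\infty$ is not $O_p(\tau_n)$. $\square$
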